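# The Expressive Power of Normalization Tuning Without Skip Connections

Claude

*Autonomous unpublished manuscript*

## Abstract

*Normalization tuning* adapts a frozen network by training one scale and one shift per neuron. Giannou, Rajput and Papailiopoulos proved that it can turn a random ReLU network into any target of width $D$, provided the random network has width $D^2$ or specially placed skip connections. Their work leaves open whether depth alone suffices. We show that it does, at asymptotically optimal cost. With probability 1, a plain random network of width $sD$ represents every width-$D$ target exactly, using $D/s+O(\sqrt{D/s})$ layers per target layer. This holds for every integer $1\le s\le D$, including $s=1$, where there is no spare neuron. We also prove that $(D-1)/s$ layers per target layer are necessary, for any frozen weights and even with skip connections. The proof shows that a run of diagonal layers can emulate a low-rank adapter, and then applies the telescoping argument that Zeng and Lee used to analyze LoRA.

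## 1 Introduction

Training only the affine parameters of batch normalization is one of the most restricted forms of fine-tuning. It nevertheless gives nontrivial accuracy on randomly initialized networks, and the accuracy improves with depth (Frankle et al., 2021).

Giannou et al. (2023) gave two explanations. First, two random layers with hidden width $D^2$ can reproduce any layer of width $D$. Second, $\lceil D/s\rceil+1$ layers of width $sD$ can do so if skip connections deliver a separate piece of the input to each layer. They suggest that the skip connections may add expressive power.

Both constructions reduce to linear equations in the scales. A plain narrow network leads instead to

$$\Gamma_LW_L\cdots\Gamma_1W_1=\overline W,$$

with frozen $W_l$ and unknown diagonal $\Gamma_l$. These are $D^2$ equations of degree $L$, and they must be solved over the reals. Neither a parameter count nor a full-rank Jacobian guarantees a real solution for a given target. Can every target be reached? How much depth is needed? How much of it could skip connections save?

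**Our Contributions.** We answer these questions for fully connected ReLU networks (FNNs).

**Theorem 1 (Informal).** *Let $1\le s\le D$. By tuning only its scales and shifts, a random FNN of width $sD$ and depth $\overline L\,\big(D/s+O(\sqrt{D/s})\big)$ can be made exactly equal to any FNN of width $D$ and depth $\overline L$.*

**Theorem 2 (Informal).** *A frozen ReLU network that can be tuned into all such targets has at least $\overline LD(D-1)$ scales, whatever its weights and connections.*

The formal statements are Theorems 4 and 6, and Theorem 5 allows targets with unequal widths. When $D/s\to\infty$ the bounds agree, including the leading constant. One trainable scale is then asymptotically worth one free weight, and skip connections can save only a lower-order term. All our results concern exact representation in real arithmetic, and we make no claim about training.

### 1.1 Related Works

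**Expressive Power of Adaptation Methods.** The closest work is Giannou et al. (2023), from which we borrow the linearization of ReLUs by large shifts and a Khatri–Rao rank argument. The costs per target layer compare as follows.

| Result | Width | Layers | Skip connections |
|---|---|---|---|
| Giannou et al., Theorem 1 | $D^2$ | $2$ | none |
| Giannou et al., Theorem 2 | $sD$ | $\lceil D/s\rceil+1$ | required |
| Theorem 4 | $sD$ | $D/s+O(\sqrt{D/s})$ | none |
| Theorem 6 (lower bound) | $sD$ | at least $(D-1)/s$ | allowed |

Burkholz (2024) extends normalization tuning to convolutional networks and general activations. That work reports a depth–width trade-off when the number of random features is at least the number of target weights. We know of no earlier theorem for a plain random network of the target's own width, or one that determines the leading constant of the depth.

Zeng and Lee (2024) study Low-Rank Adaptation (LoRA). They show that low-rank updates to the factors of a matrix product telescope, so that their ranks add. This is the idea we build on. Their adapters are freely trainable, as are the diagonal-plus-low-rank factors of Chen et al. (2026). In our setting the adapters must first be built out of scales.

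**Factorizations into Structured Matrices.** Huhtanen and Perämäki (2015) factor complex matrices into circulant and diagonal matrices. In optics, Saygin et al. (2020) study phase masks between fixed unitary mixers numerically, and Girouard and Quesada (2026) give a construction with $2D+5$ masks for Fourier mixers in even dimension. These exact constructions rely on complex scalars and Fourier structure. Álvarez-Vizoso and Barral (2025) show that parameter counts do not imply universality in the unitary setting. Our Lemma 6 uses a pivot-normalizing shear from the factorizations of Hao and Shi (2001) and She and Hao (2004).

### 1.2 Notations

Write $[n]=\{1,\dots,n\}$. Subscripts such as $A_{\le j,>j}$ select rows and columns. The target width is $D$, the frozen width is $N\ge D$, and $s=\lfloor N/D\rfloor$. The matrix $E\in\mathbb R^{N\times D}$ consists of the first $D$ columns of $I_N$. A *coordinate subspace* is a span of standard basis vectors.

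"Almost every" refers to Lebesgue measure. Such statements hold with probability 1 whenever the frozen weights have a joint density. We use without comment that a nonzero polynomial vanishes only on a null set.

## 2 Warm up: Expressive Power of Linear Models with Normalization Tuning

A *segment of length $\ell$* is a list of frozen matrices $V_1,\dots,V_\ell\in\mathbb R^{N\times N}$. Its *reachable set* is

$$\mathcal R=\{\Lambda'E^\top V_\ell\Gamma_{\ell-1}V_{\ell-1}\cdots\Gamma_1V_1E\Lambda\}\subseteq\mathbb R^{D\times D},$$

where the $\Gamma_l$ (of size $N$) and $\Lambda,\Lambda'$ (of size $D$) range over real diagonal matrices.

**Theorem 3.** *Let $n\in[D]$ and $\ell\ge\lceil n/s\rceil+9\lceil\sqrt{D/s}\,\rceil+12$. For almost every segment of length $\ell$, every real $n\times D$ matrix occurs as the first $n$ rows of a member of $\mathcal R$. In particular, $\mathcal R=\mathbb R^{D\times D}$ when $n=D$.*

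The exceptional null set does not depend on the target, and singular targets are included.

*Proof Sketch.*

1. **Silencing.** One layer of scales can make $s$ neurons of the next layer ignore most input coordinates. Small changes to the scales then give these neurons arbitrary small weights on those coordinates.
2. **Magnification.** Large scales on the silenced neurons turn the small weights into arbitrary ones. This freedom keeps equally many neurons silent one layer later, while the remaining scales silence $s$ more.
3. **Emulating an adapter.** After $q$ layers of scales, $k=sq$ rows are programmable. The segment then acts, in a limit, as a fixed matrix plus a rank-$k$ update.
4. **Telescoping.** About $D/k$ such updates reach any invertible target. Each costs $q+1$ layers, and corrections cost $O(q)$ more. The total is $D/s+D/(sq)+O(q)$, so we take $q\approx\sqrt{D/s}$.
5. **Exactness.** Brouwer's theorem removes the limit. One diagonal projection handles singular targets. ∎

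The complete proof is in Appendices A–C.

## 3 Expressive Power of FNNs with Normalization Tuning

### 3.1 Problem Setting

Let the input space $\mathcal X\subset\mathbb R^D$ be bounded. The target model is $\overline f(x)=\overline z_{\overline L}$ and the adapted model is $f(x)=E^\top z_L$, where

$$\overline z_0=x,\qquad \overline z_i=\mathrm{ReLU}(\overline W_i\overline z_{i-1}+\overline b_i),$$

$$z_0=Ex,\qquad z_l=\mathrm{ReLU}(\Gamma_lW_lz_{l-1}+\beta_l).$$

The target parameters $\overline W_i\in\mathbb R^{D\times D}$ and $\overline b_i\in\mathbb R^D$ are arbitrary. The matrices $W_l\in\mathbb R^{N\times N}$ are frozen. Only the diagonal scales $\Gamma_l$ and the shifts $\beta_l$ are tuned. As in Giannou et al. (2023), the normalization statistics are inference-time constants and are absorbed into these parameters.

### 3.2 Multi-Layer ReLU FNN Representation

We assign a group of consecutive frozen layers to each target layer and apply Theorem 3 inside the group.

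**Theorem 4.** *Suppose that*

$$L\ge\overline L\left(\lceil D/s\rceil+9\lceil\sqrt{D/s}\,\rceil+13\right).$$

*Then almost every choice of $W_1,\dots,W_L$ has the following property. For every target $\overline f$ of width $D$ and depth $\overline L$, there are scales and shifts such that $f=\overline f$ on $\mathcal X$.*

**General Target Widths.** The groups can also be fitted to a target with widths $D_0,\dots,D_{\overline L}\le N$. The input and output then occupy the first $D_0$ and $D_{\overline L}$ coordinates. Put

$$n_i=\min(D_{i-1},D_i),\qquad d_i=\max(D_{i-1},D_i),\qquad s_i=\lfloor N/d_i\rfloor.$$

**Theorem 5.** *The conclusion of Theorem 4 holds for targets with these widths whenever*

$$L\ge\sum_{i=1}^{\overline L}\left(\lceil n_i/s_i\rceil+9\lceil\sqrt{d_i/s_i}\,\rceil+13\right).$$

### 3.3 Optimality

Counting all trainable parameters would lose a factor of two, since there are as many shifts as scales. The next theorem shows that shifts cannot replace scales.

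A *general frozen network* is a finite acyclic network in which each unit computes $\gamma a+\beta$ or $\mathrm{ReLU}(\gamma a+\beta)$. Here $a$ is a frozen linear combination of the inputs and any earlier units, and $\gamma,\beta$ are trainable. The outputs are frozen linear combinations of the inputs and units.

**Theorem 6.** *Let $D\ge2$, and let $\mathcal X$ have nonempty interior. If a general frozen network can be tuned to equal every target of width $D$ and depth $\overline L$ on $\mathcal X$, then it has at least $\overline LD(D-1)$ scales.*

Theorems 4–6 are proved in Appendix D. Let $L^*$ be the least depth at which the conclusion of Theorem 4 holds. A network of width $N$ and depth $L$ has $NL$ scales, which gives the following corollary.

**Corollary 7.** *Let $\mathcal X$ have nonempty interior, and let $D\to\infty$ with $D\le N=o(D^2)$. If $N/D$ is an integer, or if $N/D\to\infty$, then uniformly in $\overline L$,*

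$$L^*=(1+o(1))\,\frac{\overline LD^2}{N}.$$

*For all other widths in this range, the ratio $L^*N/(\overline LD^2)$ lies between $1-o(1)$ and $1+1/s+o(1)$.*

**Comparison to LoRA.** For random frozen models, the construction of Zeng and Lee (2024) uses about $2\overline LD^2$ adapter parameters. At the same width, Theorem 4 uses $(1+o(1))\overline LD^2$ scales. Its shifts need only one scalar per layer and one vector per target layer. On the other hand, LoRA can compensate for a shallow frozen model by increasing its rank, and normalization tuning cannot.

## 4 Conclusions

Depth alone makes normalization tuning as expressive as training all weights, with an asymptotically optimal number of scales. Several finer questions remain. We do not know whether the square-root term is necessary, or what the leading constant is when $N/D$ tends to a non-integer. Our construction also uses scales of very different magnitudes, and we give no bound on their range.

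# Appendix

Appendix A reduces exact representation to a local approximation property. Appendix B builds low-rank adapters from scales, and Appendix C combines them to prove Theorem 3. Appendix D treats ReLU networks.

Each almost-everywhere statement below is applied to finitely many sub-segments and coordinate subspaces. We discard all of these null sets before a target is chosen.

## A From Approximation to Exact Representation

Suppose a segment with reachable set $\mathcal R_1$ is followed by one with reachable set $\mathcal R_2$. The joined segment reaches every product in $\mathcal R_2\mathcal R_1$, because $E\Lambda\Lambda'E^\top$ is diagonal.

Let $\varphi$ be a continuous map into $\mathbb R^{D\times D}$, defined near a point $x_0$ of a Euclidean space. We call $\varphi$ *approximable at $x_0$* by a segment if, on some compact neighborhood of $x_0$, it is a uniform limit of continuous maps with values in $\mathcal R$. A product of approximable maps is approximable by the joined segment.

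A segment *emulates* a set of matrices if every continuous map into that set is approximable at every point.

**Lemma 1.** *Let $C,P_0\in\mathbb R^{r\times D}$. Suppose $P\mapsto Q(P)$ is approximable at $P_0$, takes invertible values, and satisfies $CQ(P)=P$. Then $CQ=P_0$ for some invertible $Q\in\mathcal R$.*

*Proof.* Take a small closed ball of radius $\rho$ about $P_0$. On this ball, choose a continuous $\widetilde Q$ with values in $\mathcal R$, so close to $Q$ that it is invertible and $\|C\widetilde Q(P)-P\|\le\rho$. The map $P\mapsto P_0+P-C\widetilde Q(P)$ sends the ball into itself. By Brouwer's theorem it has a fixed point, and at that point $C\widetilde Q(P)=P_0$. ∎

## B Emulating Low-Rank Adapters with Scales

### B.1 One Layer of Scales

The first assertion below is the Khatri–Rao argument of Giannou et al. (2023). The second allows it to be iterated.

**Lemma 2.** *Let $R\in\mathbb R^{w\times m}$ have all minors nonzero, with $1\le u\le m$ and $w\ge um$. For almost every $V\in\mathbb R^{w\times w}$:*

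1. *The linear map sending a diagonal $Y$ to the first $u$ rows of $VYR$ is onto $\mathbb R^{u\times m}$.*
2. *There is a diagonal $Y^*$ for which these rows equal $[I_u\ \ 0]$ and all minors of $(VY^*R)_{>u,>u}$ are nonzero.*

*Proof.* Choose $u$ disjoint sets of $m$ rows of $R$, and let row $i$ of $V$ be the indicator of the $i$-th set. Each set is a basis of $\mathbb R^m$, so the map is onto for this $V$. Surjectivity is the nonvanishing of a polynomial in the first $u$ rows of $V$. It therefore holds for almost every choice of those rows.

Fix such rows, and choose $Y^*$ giving $[I_u\ \ 0]$, say the solution of least norm. Then $e_1^\top=z^\top R$ for a vector $z$ supported on the nonzero positions of $Y^*$. If those positions lay in a set $J$ of size $m-1$, then $z_J^\top R_{J,>1}=0$ would force $z=0$, which is impossible. So $Y^*$ has at least $m$ nonzero entries, and $Y^*R$ has rank $m$.

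The block $(VY^*R)_{>u,>u}$ is thus a surjective linear function of the remaining rows of $V$. Its minors are all nonzero for almost every choice of those rows. ∎

### B.2 Silencing and Magnification

For $0\le j\le D$, define the staircase

$$\Sigma_j=\{(i,c):1\le i\le j,\ i<c\le D\}.$$

We identify $\mathbb R^{\Sigma_j}$ with the $N\times D$ matrices supported on $\Sigma_j$. A smooth map $\theta\mapsto Z(\theta)\in\mathbb R^{N\times D}$ is *$j$-silent at $\theta^*$* if:

- **(a)** its entries in $\Sigma_j$ vanish at $\theta^*$ and have linearly independent differentials there;
- **(b)** $Z_{ii}(\theta^*)\ne0$ for $i\le j$, and all minors of $Z(\theta^*)_{>j,>j}$ are nonzero.

Put $a_i=\max(j+1-i,0)$ and $\Lambda_\epsilon=\mathrm{diag}(\epsilon^{-a_i})$, of size $N$ or $D$ as required. The next lemma uses the classical device of conjugating by such a graded diagonal matrix.

**Lemma 3.** *Let $Z$ be $j$-silent at $\theta^*$, and put $R=Z(\theta^*)_{>j,>j}$. There are smooth maps $\theta(\epsilon,X)$ and $\widehat Z(\epsilon,X)$, defined on an open set containing $\{0\}\times\mathbb R^{\Sigma_j}$, such that*

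$$\widehat Z(\epsilon,X)=\Lambda_\epsilon Z(\theta(\epsilon,X))\Lambda_\epsilon^{-1}\quad(\epsilon>0),\qquad \widehat Z(0,X)=\begin{pmatrix}U&X'\\0&R\end{pmatrix}.$$

*Here $U$ is upper triangular with diagonal $(Z_{ii}(\theta^*))_{i\le j}$. The entries of $X'$ and the strictly upper entries of $U$ are the corresponding entries of $X$.*

*Proof.* By (a) and the submersion theorem, there is a smooth map $\sigma$, defined near $0\in\mathbb R^{\Sigma_j}$, with $\sigma(0)=\theta^*$ and $Z_{ic}(\sigma(\xi))=\xi_{ic}$ on $\Sigma_j$. Set $\theta(\epsilon,X)=\sigma(\xi)$, where $\xi_{ic}=\epsilon^{a_i-a_c}X_{ic}$. Since $a_i-a_c\ge1$ on $\Sigma_j$, this is defined near $\{0\}\times\mathbb R^{\Sigma_j}$, and $\theta(0,X)=\theta^*$.

Conjugation multiplies entry $(i,c)$ by $\epsilon^{a_c-a_i}$. On $\Sigma_j$ the result is exactly $X_{ic}$. Off $\Sigma_j$ the exponent is a nonnegative integer, and it is zero exactly when $i=c$ or $i,c>j$. So every entry extends smoothly through $\epsilon=0$, with the stated value. ∎

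**Lemma 4.** *Let $k\in[D]$ and $p=\lceil k/s\rceil$. For almost every $V_0,\dots,V_p$, the map*

$$(\Gamma_1,\dots,\Gamma_p)\mapsto V_p\Gamma_p\cdots V_1\Gamma_1V_0E$$

*is $k$-silent at some point.*

*Proof.* The constant map $V_0E$ is $0$-silent for almost every $V_0$. We prove the following step.

> Suppose $Z$ is $j$-silent at some point and $1\le u\le\min(s,D-j)$. Then, for almost every $V$, the map $Z^+(\theta,\Gamma)=V\Gamma Z(\theta)$ is $(j+u)$-silent at some point.

The lemma follows from $p$ such steps and Fubini's theorem. The sets of weights involved are semialgebraic, hence measurable.

**The limiting system.** Split $V$ into blocks, with $V_{11}$ of size $j\times j$. Almost surely, all leading principal minors of $V_{11}$ are nonzero. Given the other three blocks, the Schur complement

$$\widetilde V=V_{22}-V_{21}V_{11}^{-1}V_{12}$$

is a translate of $V_{22}$. Since $N-j\ge s(D-j)$, Lemma 2 applies to $\widetilde V$ and $R$ for almost every $V$. When $j=0$, the blocks with an index 1 are absent and $\widetilde V=V$.

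For diagonal $Y$ of size $N-j$, define

$$\Psi(\epsilon,X,Y)=V\,\mathrm{diag}(I_j,Y)\,\widehat Z(\epsilon,X).$$

With $H=V_{11}X'+V_{12}YR$, we have

$$\Psi(0,X,Y)=\begin{pmatrix}V_{11}U&H\\V_{21}U&\widetilde VYR+V_{21}V_{11}^{-1}H\end{pmatrix}.$$

This is affine in $(X,Y)$, and its entries in $\Sigma_{j+u}$ can be prescribed arbitrarily:

- The part of column $c\le j$ above the diagonal is $V_{<c,<c}U_{<c,c}+V_{<c,c}U_{cc}$. It is set by the free vector $U_{<c,c}$.
- For any desired $H$, the first $u$ rows of the lower right block are set by $Y$, by Lemma 2(1).
- Given $Y$, that value of $H$ is obtained by choosing $X'$.

So the derivative of these entries with respect to $(X,Y)$ is surjective.

Take $Y^*$ from Lemma 2(2). Choose $X^*$ so that $H=0$ and $V_{11}U$ is lower triangular. Then $\Psi(0,X^*,Y^*)$ vanishes on $\Sigma_{j+u}$. Its first $j$ diagonal entries are nonzero because $V_{11}U$ is invertible, and the next $u$ equal 1. All minors of its trailing block are nonzero by Lemma 2(2). Thus it satisfies (b) for $j+u$.

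**Returning to finite scales.** By the implicit function theorem, for small $\epsilon>0$ there is a point $(X_\epsilon,Y_\epsilon)$ at which $\Psi(\epsilon,\cdot,\cdot)$ vanishes on $\Sigma_{j+u}$, and this point tends to $(X^*,Y^*)$ as $\epsilon\to0$. Surjectivity of the derivative and condition (b) are open conditions, so they persist. Fix such an $\epsilon$. Then

$$Z^+\big(\theta(\epsilon,X),\ \mathrm{diag}(I_j,Y)\Lambda_\epsilon\big)=\Psi(\epsilon,X,Y)\Lambda_\epsilon .$$

Multiplying columns by nonzero constants preserves (a) and (b). By the chain rule, $Z^+$ is $(j+u)$-silent at the point corresponding to $(X_\epsilon,Y_\epsilon)$. ∎

### B.3 Two Kinds of Adapters

For a subspace $\mathcal U\subseteq\mathbb R^D$, define the *shears* and the *full adapters* along $\mathcal U$:

$$\mathcal S(\mathcal U)=\{I+\Delta:\ \mathrm{im}\,\Delta\subseteq\mathcal U\subseteq\ker\Delta\},$$

$$\mathcal F(\mathcal U)=\{I+\Delta\text{ invertible}:\ \mathrm{im}\,\Delta\subseteq\mathcal U\}.$$

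A shear $I+\Delta$ has inverse $I-\Delta$.

**Lemma 5.** *Let $\mathcal C$ be a coordinate subspace of dimension $k\ge1$, and let $p=\lceil k/s\rceil$.*

1. *Almost every segment of length $p+1$ emulates $\mathcal S(\mathcal C)G$ for some invertible $G$.*
2. *Almost every segment of length $3(p+1)$ emulates $\mathcal F(\mathcal C)G$ for some invertible $G$.*

*In each case $G$ depends only on the segment and $\mathcal C$.*

*Proof.* Apply the same permutation to the first $D$ columns of a segment's first matrix and to the first $D$ rows of its last matrix. This conjugates $\mathcal R$ by the permutation and preserves null sets. We may therefore take $\mathcal C=\mathrm{span}(e_1,\dots,e_k)$.

Apply Lemma 4 and then Lemma 3 with $j=k$. For $\epsilon>0$, the matrix $E^\top\widehat Z(\epsilon,X)$ lies in $\mathcal R$. It converges as $\epsilon\to0$, uniformly for $X$ in compact sets. We may also rescale its first $k$ rows by continuously varying factors without leaving $\mathcal R$. So the segment emulates the set of all matrices

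$$\begin{pmatrix}A&X'\\0&G_0\end{pmatrix},\qquad A\text{ invertible upper triangular},\quad X'\text{ arbitrary}.\tag{1}$$

Here $G_0$ consists of the first $D-k$ rows of $R$, and it is invertible by (b). Taking $A=I$ and $G=\mathrm{diag}(I,G_0)$ proves (1) of the lemma.

Reversing the first $k$ coordinates gives the same family with $A$ lower triangular. Join three segments of upper, lower and upper type, with trailing blocks $G_1,G_2,G_3$. Put $G=\mathrm{diag}(I,G_3G_2G_1)$. A member of $\mathcal F(\mathcal C)G$ is block upper triangular, with an invertible leading block $A$ and trailing block $G_3G_2G_1$. Whenever $A=A_3A_2A_1$, it factors as

$$\begin{pmatrix}A&X'\\0&G_3G_2G_1\end{pmatrix}=\begin{pmatrix}A_3&X'(G_2G_1)^{-1}\\0&G_3\end{pmatrix}\begin{pmatrix}A_2&0\\0&G_2\end{pmatrix}\begin{pmatrix}A_1&0\\0&G_1\end{pmatrix}.$$

It remains to choose upper, lower and upper triangular factors continuously near a given invertible $A^*$.

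For each $t\le k$, the $t$-th leading principal minor of $BA^*$ is a nonzero polynomial in the upper triangular matrix $B$. Indeed, choose independent rows $i_1<\dots<i_t$ of the first $t$ columns of $A^*$. Since $i_m\ge m$, we may take $e_{i_m}^\top$ as row $m$ of $B$ for $m\le t$.

Hence some invertible upper triangular $B$ makes all these minors nonzero. For $A$ near $A^*$, take $A_3=B^{-1}$ and the LU factorization $BA=A_2A_1$, which is continuous there. ∎

## C Proofs for Linear Model Representation

### C.1 Telescoping the Adapters

The next lemma adapts the telescoping construction of Zeng and Lee (2024, Lemma 1) to shears along prescribed subspaces. Shears produce only identity pivots. Following Hao and Shi (2001), we use one preliminary shear to bring the target into that form.

**Lemma 6.** *Let $C\in\mathbb R^{r\times D}$ have rank $r$, and suppose*

$$\mathbb R^D=\mathcal U_1\oplus\dots\oplus\mathcal U_t\oplus\ker C.$$

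*Put $k_b=\dim\mathcal U_b$ and $r_b=k_1+\dots+k_b$. Let $\mathcal U_0$ have dimension at least $\max_b k_b$ and meet $\mathcal U_1+\dots+\mathcal U_t$ trivially.*

*There are matrices $A_b\in\mathbb R^{r_b\times r}$ and $B_b\in\mathbb R^{D\times r_b}$ of rank $r_b$, for $b\in[t]$, with the following property. If every $A_bP_0B_b$ is invertible, then for $P$ near $P_0$ there are shears $S_b(P)\in\mathcal S(\mathcal U_b)$, continuous in $P$, with*

$$CS_t\cdots S_1S_0=P.$$

*Proof.* Choose bases of $\mathbb R^D$ and $\mathbb R^r$ adapted to the direct sum, so that $C=[I_r\ \ 0]$. In this proof, row and column subscripts refer to blocks. Let $U_0$ be a basis matrix of $\mathcal U_0$, and put $K=PU_0$.

Let $A_b$ select the first $r_b$ rows. Let $B_b$ consist of the basis vectors of $\mathcal U_1,\dots,\mathcal U_{b-1}$, followed by $k_b$ columns of $U_0$. For $P$ near $P_0$, the hypothesis implies that

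$$[\,P_{\le b,<b}\ \ K_{\le b}\,]\quad\text{has full row rank for every }b\in[t].\tag{2}$$

**Normalizing the pivots.** We construct a linear map $X$ with $XU_0=0$, and set

$$S_0=I-U_0X,\qquad P'=PS_0^{-1}=P+KX.$$

The restrictions $X_b$ of $X$ to the subspaces $\mathcal U_b$, $b\in[t]$, can be chosen freely. We set $X=0$ on $\mathcal U_0$ and on a fixed complement of $\mathcal U_0\oplus\dots\oplus\mathcal U_t$.

Suppose $X_1,\dots,X_{b-1}$ have been chosen and $P'_{<b,<b}$ is invertible. Put

$$Y_b=[\,-P'_{b,<b}(P'_{<b,<b})^{-1}\ \ I\,],$$

with $Y_1=I$. The $b$-th pivot of $P'$, meaning the Schur complement of $P'_{<b,<b}$ in $P'_{\le b,\le b}$, equals

$$Y_b(P_{\le b,b}+K_{\le b}X_b).$$

Condition (2) also holds with $P'$ in place of $P$, since we have only added combinations of the columns of $K$. As $Y_bP'_{\le b,<b}=0$, the matrix $Y_bK_{\le b}$ has full row rank. Using its Moore–Penrose inverse, set

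$$X_b=(Y_bK_{\le b})^\dagger\,(I-Y_bP_{\le b,b}).$$

This is continuous in $P$ and makes the pivot equal to $I$. In particular $P'_{\le b,\le b}$ is invertible, and the recursion continues.

**Telescoping.** Let $H_b\in\mathbb R^{D\times D}$ take its first $r_b$ rows from $P'$ and its other rows from $I$. Each $H_b$ is invertible, and $H_0=I$. For $b\in[t]$ define

$$S_b=H_bH_{b-1}^{-1}=I+(H_b-H_{b-1})H_{b-1}^{-1}.$$

The update $S_b-I$ is supported on block row $b$. The $(b,b)$ block of $S_b$ is the $b$-th pivot of $P'$, which is $I$. Hence $S_b\in\mathcal S(\mathcal U_b)$. Finally,

$$CS_t\cdots S_1S_0=CH_tS_0=P'S_0=P.\qquad∎$$

### C.2 Prescribing $r$ Rows

From now on, put $q=\lceil\sqrt{D/s}\,\rceil$, $k=sq$, and

$$\ell(r)=\lceil r/s\rceil+\lceil r/k\rceil+q+2.$$

**Lemma 7.** *Let $1\le r\le D-k$. Almost every segment of length $\ell(r)$ has the following property. For all $C,P_0\in\mathbb R^{r\times D}$ of rank $r$, there is an invertible-valued map $Q(P)$, approximable at $P_0$, with $CQ(P)=P$.*

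*Proof.* Write $r=k_1+\dots+k_t$, where $t=\lceil r/k\rceil$, each part is at most $k$, and all but possibly one equal $k$. Put $k_0=k$.

Starting from the input, cut the segment into one single matrix and then pieces $0,1,\dots,t$, where piece $b$ has length $\lceil k_b/s\rceil+1$. These lengths add up to $\ell(r)$.

**Choosing the subspaces.** In the order $b=t,\dots,0$, we choose a coordinate subspace $\mathcal C_b$ of dimension $k_b$. By Lemma 5(1), piece $b$ then emulates $\mathcal S(\mathcal C_b)G_b$ for an invertible $G_b$. Put

$$O_b=G_t\cdots G_{b+1},\qquad \mathcal U_b=O_b\mathcal C_b,$$

with $O_t=I$. The matrix $O_b$ is known before $\mathcal C_b$ is chosen.

Every subspace of dimension at most $D-k_b$ meets some $k_b$-dimensional coordinate subspace trivially. So for $b\ge1$ we can arrange

$$\mathcal U_b\cap(\ker C+\mathcal U_{b+1}+\dots+\mathcal U_t)=0.$$

Since $r+k\le D$, we can also arrange $\mathcal U_0\cap(\mathcal U_1+\dots+\mathcal U_t)=0$. These subspaces satisfy the hypotheses of Lemma 6.

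Put $G=G_t\cdots G_0$. For any shears $S_b\in\mathcal S(\mathcal U_b)$, we have $O_b^{-1}S_bO_b\in\mathcal S(\mathcal C_b)$ and

$$S_t\cdots S_0\,G=(O_t^{-1}S_tO_t\,G_t)\cdots(O_0^{-1}S_0O_0\,G_0).$$

Thus the pieces approximate $S_t\cdots S_0G$ whenever the $S_b$ vary continuously.

**Ensuring non-singularity.** Let $V$ be the leading $D\times D$ block of the single matrix. That matrix reaches every $\Omega=(\Lambda_1V^{-1}\Lambda_2)^{-1}$ with $\Lambda_1,\Lambda_2$ invertible and diagonal. Almost surely, $V$ is invertible and all minors of $V^{-1}$ are nonzero. Take $A_b,B_b$ from Lemma 6 and consider

$$\det(A_bP_0\,\Lambda_1V^{-1}\Lambda_2\,G^{-1}B_b).$$

By the Cauchy–Binet formula, this polynomial in $\Lambda_1,\Lambda_2$ has one monomial for each pair of $r_b$-subsets $I,J\subseteq[D]$. Its coefficient is

$$\det\big((A_bP_0)_{:,I}\big)\,\det\big((V^{-1})_{I,J}\big)\,\det\big((G^{-1}B_b)_{J,:}\big).$$

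Both $A_bP_0$ and $G^{-1}B_b$ have rank $r_b$, so some coefficient is nonzero. Fix $\Omega$ for which all $t$ determinants are nonzero.

Lemma 6 now gives continuous shears with $CS_t\cdots S_0=P\Omega^{-1}G^{-1}$ for $P$ near $P_0$. Take $Q(P)=S_t\cdots S_0G\Omega$. ∎

**Lemma 8.** *Let $r\in[D]$. Almost every segment of any given length at least $\ell(r)+3q+3$ has the following property. For all $C,P\in\mathbb R^{r\times D}$ of rank $r$, there is an invertible $Q\in\mathcal R$ with $CQ=P$.*

*Proof.* Surplus matrices at the input end almost surely reach some invertible matrix, and its inverse can be absorbed into $P$. So it suffices to use at most $\ell(r)+3q+3$ matrices.

If $r\le D-k$, apply Lemmas 7 and 1. In the other cases we show that $\mathcal R$ contains every invertible $T_0$. This suffices, because $CT_0=P$ has an invertible solution.

If $k\ge D$, apply Lemma 5(2) with $\mathcal C=\mathbb R^D$. A segment of length at most $3q+3$ emulates all invertible matrices. Lemma 1, with the identity in place of $C$, gives $T_0\in\mathcal R$.

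Finally, let $k<D$ and $r>D-k$. Use the last $3q+3$ matrices to emulate $\mathcal F(\mathcal C)G$, where $\mathcal C$ is a coordinate subspace of dimension $k$. Choose $C_1\in\mathbb R^{(D-k)\times D}$ with kernel $\mathcal C$.

Apply Lemma 7 to the preceding $\ell(D-k)\le\ell(r)$ matrices. It gives an invertible-valued map $Q(T)$, approximable at $T_0$, with $C_1GQ(T)=C_1T$. The matrix

$$F(T)=T\,(GQ(T))^{-1}$$

is continuous in $T$ and satisfies $C_1F(T)=C_1$. Hence $F(T)\in\mathcal F(\mathcal C)$. The identity map $T\mapsto F(T)G\cdot Q(T)$ is therefore approximable at $T_0$, and Lemma 1 gives $T_0\in\mathcal R$. ∎

### C.3 Proof of Theorem 3

Let $T\in\mathbb R^{n\times D}$ have rank $r$, and put $C_0=[I_n\ \ 0]$. We need $Q\in\mathcal R$ with $C_0Q=T$. Note that $\lceil n/k\rceil\le q$. The case $r=0$ is trivial, and the case $r=n$ is Lemma 8.

Suppose $0<r<n$. We have

$$\ell(r)+\ell(n-r)+6q+6\le\lceil n/s\rceil+\lceil n/k\rceil+8q+12\le\lceil n/s\rceil+9q+12.$$

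So the segment splits into a first part to which Lemma 8 applies with $r$ rows, and a second part to which it applies with $n-r$ rows.

Choose $C_2\in\mathbb R^{(n-r)\times n}$ with kernel $\mathrm{im}\,T$. The second part reaches an invertible $Q_2$ with

$$C_2C_0Q_2=[\,0\ \ I_{n-r}\,].$$

Let $\Pi$ be the diagonal projection of $\mathbb R^D$ that zeroes the last $n-r$ coordinates, and put $A=C_0Q_2\Pi$. Then $C_2A=0$ and $\mathrm{rank}\,A\ge n-(n-r)=r$. Hence $\mathrm{im}\,A=\mathrm{im}\,T$.

Let $B$ be a basis matrix of this image. Write $A=BC_1$ and $T=BP$, where $C_1,P\in\mathbb R^{r\times D}$ have rank $r$. The first part reaches a matrix $Q_1$ with $C_1Q_1=P$. Then $Q_2\Pi Q_1\in\mathcal R$ and $C_0Q_2\Pi Q_1=T$. ∎

## D Proofs for FNN Representation

### D.1 Proof of Theorems 4 and 5

Theorem 4 is a special case of Theorem 5, so we prove the latter. Partition the frozen layers into $\overline L$ consecutive groups, with group $i$ at least as long as the $i$-th summand. Let $E_m$ denote the first $m$ columns of $I_N$.

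**Weight alignment.** Let $A$ be the leading $D_{i-1}\times D_{i-1}$ block of the first matrix of group $i$. It is almost surely invertible.

Apply Theorem 3, with $D=d_i$ and $n=n_i$, to the remaining matrices of the group. That theorem also holds for columns, as one sees by transposing the matrices and reversing their order. So some member of $\mathcal R$ has leading $D_i\times D_{i-1}$ block equal to $\overline W_iA^{-1}$.

Keep only the first $D_{i-1}$ entries of its factor $\Lambda$ and the first $D_i$ entries of its factor $\Lambda'$. Padded with zeros, these become the scales of the first and last layers of the group. The ordered product over the group then satisfies

$$\Big(\prod_l\Gamma_lW_l\Big)E_{D_{i-1}}=E_{D_i}\overline W_i.$$

**Linearization.** Assume inductively that the input to the group is $E_{D_{i-1}}\overline z_{i-1}$, which is bounded on $\mathcal X$. In each layer of the group except the last, choose in turn $\beta_l=b_l\mathbf 1$, with $b_l$ so large that every ReLU is active on $\mathcal X$.

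The last pre-activation is then $E_{D_i}\overline W_i\overline z_{i-1}+v+\beta$, where $v$ is a constant vector and $\beta$ is the last shift. Set $\beta=E_{D_i}\overline b_i-v$. The group outputs $E_{D_i}\overline z_i$, which completes the induction. ∎

### D.2 Proof of Theorem 6

Let $\mathbb K$ be the field generated over $\mathbb Q$ by the frozen weights. It is countable, so we can choose $P_1,\dots,P_{\overline L}\in\mathbb R^{D\times D}$ whose entries are algebraically independent over $\mathbb K$. These matrices are invertible, and no two of their $\overline LD$ rows are parallel.

**A target whose neurons switch off one at a time.** Let the closed ball of radius $2\rho$ about $x_0$ lie in $\mathcal X$. Write $p_{ic}^\top$ for row $c$ of $P_i$. Define affine maps $a_i$ by $a_0(x)=x$ and

$$a_i(x)_c=p_{ic}^\top(x-x_0)+\rho\|p_{ic}\|.$$

Put $P_0=I$ and $\overline W_i=P_iP_{i-1}^{-1}$. Choose $\overline b_i$ so that $a_i=\overline W_ia_{i-1}+\overline b_i$.

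Near $x_0$ all target neurons are active, so $\overline f$ has Jacobian $J=P_{\overline L}$ there.

At the point $x_0-\rho p_{ic}/\|p_{ic}\|$, neuron $(i,c)$ has pre-activation zero. Every other pre-activation is positive, by the strict Cauchy–Schwarz inequality. By continuity, there is a nonempty open set nearby on which only neuron $(i,c)$ is inactive. The Jacobian on that set is

$$J_{ic}=J-(JP_i^{-1}e_c)\,p_{ic}^\top.$$

**Counting the scales.** Suppose the frozen network equals $\overline f$ on $\mathcal X$, using scales $\gamma_1,\dots,\gamma_m$. For each activation pattern, the network is given by an affine map. Its linear part has entries in $\mathbb F=\mathbb K(\gamma_1,\dots,\gamma_m)$, because the shifts affect only the constant term.

There are finitely many patterns. So on each of the open sets above, one of these affine maps agrees with $\overline f$ on a set of positive measure, and hence has the same Jacobian. Thus $J$ and all the $J_{ic}$ have entries in $\mathbb F$.

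The matrix $J-J_{ic}$ is nonzero, and its rows are multiples of $p_{ic}^\top$. Therefore

$$(P_i)_{cj}/(P_i)_{c1}\in\mathbb F\qquad(i\in[\overline L],\ c\in[D],\ 2\le j\le D).$$

These $\overline LD(D-1)$ ratios are algebraically independent over $\mathbb K$. Indeed, together with the $\overline LD$ entries $(P_i)_{c1}$, they generate a field of transcendence degree $\overline LD^2$. Since $\mathbb F$ has transcendence degree at most $m$ over $\mathbb K$, we conclude that $m\ge\overline LD(D-1)$. ∎
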